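# The Price of Compatibility on the Optimal Arm in Lasso Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Hwang and Oh (2025) showed that sparse linear contextual bandits need no context diversity: a compatibility condition on the optimal arm and an $\alpha$-margin condition suffice. For sparsity $s$ and dimension $d$, their regret bound includes a forced-sampling cost of order $s^{2+2/\alpha}\log d$, which is $s^4\log d$ under the standard margin. We prove that no algorithm can avoid this cost under their assumptions. The lower bound matches up to a constant when $\log d\ge s^{\Omega(1)}$, and up to $s^{o(1)}$ already for polynomial $d$. We also determine how much can be saved by restricting the number of arms $K$. Once $K$ and $d$ are polynomially large in $s$, the optimal cost is $s^{1+2/\alpha}\min\{s,\log K\}+s^2$, up to $s^{o(1)}$ and logarithmic factors. The hard instances come from an expander code built from Hankel minors.

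## 1 Introduction

In a sparse linear contextual bandit, an agent repeatedly chooses one of $K$ arms, each described by a feature vector in $\mathbb R^d$. Mean rewards are linear in the features, and only $s\ll d$ coefficients are nonzero. Regret logarithmic in $d$ is usually obtained from diversity assumptions, under which every greedy policy collects informative data (Oh et al., 2021; Li et al., 2021).

Lee et al. (2025) require only the *optimal* policy to be informative. Their algorithm, FS-WLasso, samples arms uniformly until its greedy choice is wrong in at most about a $1/s$ fraction of rounds. From then on, greedy play sustains itself. Reaching this point takes $\ell_1$-accuracy about $s^{-1/\alpha}$, and hence about $s^{2+2/\alpha}\log d$ forced samples.

For $\alpha=1$, this cost exceeds their horizon-dependent term $s^2\log(dT)\log T$ until $T$ is exponential in $s^2$. The exponent comes from a chain of worst-case inequalities, so one might expect it to be loose.

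**Question:** *Is the cost $s^{2+2/\alpha}\log d$ inherent in assuming compatibility only on the optimal arm?*

We show that it is. Our contributions are the following.

- **A matching lower bound** (Theorem 1). It holds even if the context distribution is known and uniform sampling has a constant compatibility constant. For $\alpha=1$, it rules out regret $s^{4-c}\,\mathrm{polylog}(dT)$ for every $c>0$.
- **An algorithm that gains what can be gained** (Theorem 2). It replaces one factor $s$ by $\min\{s,\log K\}$, up to logarithms. It also improves the dependence of the leading term on the compatibility ratio of Lee et al. from quadratic to linear, which is optimal.
- **A family of hard supports** (Proposition 1). A design can be blind to exponentially many sparse vectors and yet, at each of their supports, be one measurement short of compatibility.

### 1.1 Related Literature

**Table 1.** Horizon-independent regret under Assumptions 1–3, with all parameters other than $s,d,K$ fixed.

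| Paper | Bound | Regret |
|---|---|---|
| Lee et al. (2025) | upper | $O(s^{2+2/\alpha}\log d)$ |
| **Theorem 1** | lower | $\Omega\big(s^{1+2/\alpha-12/\log\log d}\min\{s\log d,\log K\}+s^2\big)$ |
| **Theorem 2** | upper | $\tilde O\big(s^{1+2/\alpha}\min\{s,\log K\}+s^2\big)$ |

Under diversity, Li et al. (2021) prove a lower bound of order $(\log d)^{(1+\alpha)/2}T^{(1-\alpha)/2}+\log T$ for $\alpha\le1$, without tracking sparsity. In the multiple-parameter setting, Liu and Song (2025) prove a lower bound $s(\log d+\log T)$ and match it up to $\log s$. In low dimension, Papini et al. (2021) show that spanning optimal features characterize constant regret. None of these lower bounds exhibits a sparsity exponent that grows with $1/\alpha$.

The closest constructions are those of Hao et al. (2020) and Jang et al. (2022), who obtain $T^{2/3}$ lower bounds for fixed arm sets. We borrow their use of costly informative arms. However, a fixed optimal arm has a rank-one Gram matrix, so their instances violate Assumption 3. Restoring that assumption without revealing the parameter is our main difficulty.

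Our code is a Tanner code (Tanner, 1981) with low-rate Reed–Solomon constraints, a regime studied by Dinur et al. (2023) and Kopparty and Tamo (2026). Using one coordinate per local codeword comes from LP decoding (Feldman et al., 2005). Codes spanned by minors appear in Beelen et al. (2010), and the leading monomials of Hankel minors are classical (Conca, 1998). Our algorithm uses the Dantzig selector (Candès and Tao, 2007), Maurey covers (see Zhang, 2002), and tests between convex sets (see Goldenshluger et al., 2015). We prove the facts we need about all of these.

## 2 Preliminaries

**Notations.** We write $\mathbf 1_S$ for the indicator vector of a set $S$, $v_S$ for the restriction of $v$ to $S$, and $e_j$ for a standard basis vector. Logarithms are natural. Constants $C_\alpha$ depend only on $\alpha$.

**Problem Setting.** In round $t$, the agent sees $(x_{t,1},\dots,x_{t,K})$, where $K\ge3$. These tuples are i.i.d. across rounds, and the arms within a round may be dependent. The agent chooses $a_t$ and receives $r_t=x_{t,a_t}^\top\beta^*+\eta_t$, with independent centered $\sigma$-sub-Gaussian noise. The support $S_0$ of $\beta^*$ has size $s\ge2$.

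Let $a_t^*$ be the optimal arm and $\Delta_t$ its lead over the next best arm. The regret is $R(T)=\sum_{t\le T}(x_{t,a_t^*}-x_{t,a_t})^\top\beta^*$.

### 2.1 Assumptions

**Assumption 1 (Boundedness).** $\|x_{t,k}\|_\infty\le1$ and $\|\beta^*\|_1\le b$.

**Assumption 2 (Margin).** $\mathbb P(\Delta_t\le u)\le(u/\Delta_*)^\alpha$ for all $u>0$, where $0<\alpha<\infty$.

**Assumption 3 (Compatibility).** Define
$$\phi^2(M)=\inf\Big\{\frac{s\,v^\top Mv}{\|v_{S_0}\|_1^2}:\ \|v_{S_0^c}\|_1\le3\|v_{S_0}\|_1\ne0\Big\}.$$
The matrices $\Sigma^*=\mathbb E[x_{t,a_t^*}x_{t,a_t^*}^\top]$ and $\Sigma=\frac1K\sum_k\mathbb E[x_{t,k}x_{t,k}^\top]$ satisfy $\phi^2(\Sigma^*)\ge\phi_*^2>0$ and $\phi^2(\Sigma)\ge\psi^2>0$.

**Discussion of assumptions.** These are the assumptions of Lee et al. with $x_{\max}=1$. Since $\Sigma\succeq\Sigma^*/K$, the condition on $\Sigma$ only names a parameter: their compatibility ratio $\rho$ corresponds to $\phi_*^2/\psi^2$. Throughout, we take
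$$\phi_*,\psi\le\tfrac1{32},\qquad \Delta_*\le\min\{\sigma,b/16\}.$$
This can always be arranged by decreasing $\phi_*,\psi,\Delta_*$.

Let $\mathfrak R(T)$ be the minimax expected regret over all such instances, when the numerical parameters are known.

## 3 The Cost of Forced Sampling

Define
$$\epsilon_*=\Delta_*\Big(\frac{\phi_*^2}{s}\Big)^{1/\alpha},\qquad B=\frac{b\sigma^2s}{\psi^2\epsilon_*^2},\qquad H=\min\{s\log d,\log K\}.$$
As a function of $s$, $B$ is of order $s^{1+2/\alpha}$. Up to an iterated logarithm, the forced-sampling term in Theorem 2 of Lee et al. is of order $\psi^{-2}Bs\log d$.

### 3.1 Lower Bound

**Theorem 1.** There are universal constants $c,C_0>0$ with the following property. Let $T_*=\lceil sBH/(\phi_*^2\epsilon_*)\rceil$. If $\min\{d,K\}\ge T_*^{C_0}$ and $T\ge T_*$, then
$$\mathfrak R(T)\ \ge\ c\Big(64^{-1/\alpha}\,B\,H\,s^{-12/\log\log d}+\frac{\sigma^2s^2}{\Delta_*}\Big).$$
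This remains true for Gaussian noise and a known context distribution.

**Discussion of Theorem 1.** With the other parameters fixed, the hypothesis only asks that $d$ and $K$ exceed a fixed power of $s$. The factor $s^{-12/\log\log d}$ is $s^{-o(1)}$, and it is at least $e^{-12/\gamma}$ when $\log d\ge s^\gamma$. The guarantee of Lee et al. allows any $K$, and $K=d^s$ shows that its exponent $2+2/\alpha$ is optimal for every $\alpha$.

By contrast, their Theorem 3 gives $\tilde O(s^2)$ regret for $\alpha\ge1$ under diversity assumptions with a constant diversity parameter. Weakening diversity to Assumption 3 therefore has a real statistical price.

### 3.2 Algorithm: Greedy–List–Test

Set
$$L=\log(dTb/\epsilon_*),\qquad p(\epsilon)=\min\{1,(2\epsilon/\Delta_*)^\alpha\},\qquad p_0=\phi_*^2/(32s).$$
Let $\epsilon_0=\frac12 32^{-1/\alpha}\epsilon_*$, so that $p(\epsilon_0)=p_0$. Let $C_1$ be a large universal constant.

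**Algorithm 1.** Start with $\hat\beta=0$ and $\epsilon=b$. Repeat the following epoch until round $T$, with $\delta=\epsilon/24$.

1. *Greedy stage.* Play greedily with respect to $\hat\beta$ for $N_g=\lceil C_1s^2L\phi_*^{-4}(1+\sigma^2/\epsilon^2)\rceil$ rounds. From these rounds form
$$\mathcal B=\Big\{\beta:\Big\|\frac1{N_g}\sum_tx_{t,a_t}(r_t-x_{t,a_t}^\top\beta)\Big\|_\infty\le\lambda\Big\},\qquad\lambda=3\sigma\sqrt{L/N_g}.$$
If $\epsilon\le\epsilon_0$, replace $\hat\beta$ by an $\ell_1$-smallest element of $\mathcal B$ and go to Step 4.

2. *List stage.* Let $\mathcal L$ be the shorter of the two lists defined below.

3. *Test stage.* Play uniformly at random for
$$N_e=\Big\lceil C_1\Big(\frac{s^2L}{\psi^4}+\frac{\sigma^2s\,(L+\log|\mathcal L|)}{\psi^2\epsilon^2}\Big)\Big\rceil$$
rounds, obtaining a design $X$ and a reward vector $Y$. Associate with $\beta\in\mathcal L$ the set $Q_\beta=\{X\beta':\|\beta'-\beta\|_1\le\delta\}$. Whenever two such sets have Euclidean distance at least $\tau=\psi\epsilon\sqrt{N_e/(128s)}$, take a closest pair of points between them. The candidate whose point is farther from $Y$ *loses*. Replace $\hat\beta$ by an $\ell_1$-smallest candidate that never loses.

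4. Halve $\epsilon$.

If a required set is empty, the epoch ends with $\hat\beta$ unchanged.

The first list, $\mathcal L_1$, consists of all vectors with at most $s$ nonzero entries, each in $(\delta/s)\mathbb Z\cap[-b,b]$. For the second, let
$$W_k=\Big\{\hat\beta+\frac\epsilon k\sum_{i\le k}y_i:\ y_i\in\{0,\pm e_1,\dots,\pm e_d\}\Big\},\qquad\delta'=\delta\sqrt{\frac{p_0}{8p(\epsilon)}},$$
$$k_1=\lceil3(\epsilon/\epsilon_0)^2\log(2KT)\rceil,\qquad k_2=\lceil3(\epsilon/\delta')^2\log(2T)\rceil.$$
Write $x_t(w)$ for the feature of the arm that is greedy for $w$ in round $t$. For each $(w,w')\in W_{k_1}\times W_{k_2}$, the list $\mathcal L_2$ contains an $\ell_1$-smallest element, if there is one, of
$$\{\beta\in\mathcal B:\ |x_t(w)^\top(\beta-w')|\le\delta'\text{ in every round of Step 1}\}.\tag{1}$$

### 3.3 Regret Bound of Greedy–List–Test

**Theorem 2.** Let $\Lambda=\log(b/\epsilon_*)$ and $V=\sigma^2s^2L/\phi_*^4$. For all $d,K,T$, Algorithm 1 satisfies
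$$\mathbb E R(T)\le C_\alpha\big(I_0+bs^2L(\Lambda\psi^{-4}+\phi_*^{-4})+I_T\big),$$
where
$$I_0=\min\Big\{BsL,\ B\Lambda L\log(KT)+\frac{b\sigma^2s^2\Lambda L^2}{\psi^2\phi_*^2\Delta_*^2}\Big\},\qquad
I_T=\begin{cases}\Delta_*^{-\alpha}V^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}&\alpha<1,\\ (V/\Delta_*)\log(2T)&\alpha=1,\\ V/\Delta_*&\alpha>1.\end{cases}$$

**Discussion of Theorem 2.** The term $BsL$ saves the factor $\psi^{-2}$ over FS-WLasso. It has the same dependence on $b,\sigma,\Delta_*,\phi_*,\psi$ as the lower bound. The algorithm does not need the context distribution, but unlike FS-WLasso it is not computationally efficient.

**Corollary 1.** Fix $\alpha,b,\sigma,\Delta_*,\phi_*,\psi$ and assume the hypotheses of Theorem 1. If $\alpha<1$, take $T=T_*$.

1. Up to constants, the ratio of $\mathfrak R(T)$ to $s^{1+2/\alpha}\min\{s,\log K\}+s^2$ lies between $s^{-12/\log\log d}$ and $\log^3(dT)$.
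2. If also $K\ge d^s$, $T\le\min\{d,e^s\}$ and $\log d\ge s^\gamma$ for a fixed $\gamma>0$, then $\mathfrak R(T)=\Theta(s^{2+2/\alpha}\log d)$.

*Proof.* Substitute in Theorems 1 and 2. For $\alpha<1$, use $T_*\asymp s^{2+3/\alpha}H$, which gives $I_{T_*}=O(s^{1/2+3/(2\alpha)}\max\{L,H\})$. ∎

For $\alpha=1$ and polynomially large $d$ and $T$, the minimax regret is thus $s^{3+o(1)}$ with a large polynomial number of arms, and $s^{4+o(1)}$ when $K$ is unrestricted.

### 3.4 Technical Challenges and Sketch of Proofs

In the hard instance, a rare context appears with probability about $1/s$. It offers one arm per candidate support, and the true support wins by about $\epsilon_*$. This is the smallest gap that the margin condition allows. In all other rounds the optimal arm reveals nothing about the support, and one nat of information from the other arms costs regret about $B$. A bound of $Bs\log d$ therefore requires $d^{\Omega(s)}$ candidates.

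The obstacle is Assumption 3. The common optimal arm must be orthogonal to every difference of candidates, and the rare optimal arm supplies only one additional measurement. If support elements can be moved independently, many sparse directions are invisible, and compatibility fails.

We instead let a support record the restrictions of a codeword to lines. The common optimal arm checks that crossing lines agree, which every codeword passes. Expansion forces any invisible vector to be nearly constant on the true support or to have most of its mass outside it. Such a vector is either seen by the rare arm or excluded from the compatibility cone.

Finally, the agent can try rare arms cheaply, and it can choose when to explore after seeing the features. We represent both abilities as membership queries and show that polynomially many queries are almost useless.

For the upper bound, greedy data and a cover of the agent's possible mistakes produce a short list of candidates. Forced sampling then pays only for the logarithm of the list size.

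## 4 Conclusion

The forced-sampling exponent $2+2/\alpha$ of Lee et al. is optimal under their assumptions. With a large polynomial number of arms, it drops to $\max\{2,1+2/\alpha\}$. Our lower bound does not cover small $K$, and we do not address the optimality of $I_T$. We also leave open whether the factor $s^{-12/\log\log d}$ can be removed, and whether the improved rate is attainable in polynomial time.

# Appendix

## A Proof of Theorem 1

### A.1 Proposition 1

The following proposition is the core of the lower bound. It is proved in Appendix B.

**Proposition 1.** Let $m$ exceed a universal constant, and let $1\le\nu\le m^{1/400}$. There exist

- an integer $1\le n\le\nu$ and a set $\Omega$ with $|\Omega|\le n\sqrt m$,
- a family $\mathcal F$ of at most $m^{n/2}$ subsets of $\Omega$, each of size $n$,
- a random vector $z\in[-1,1]^\Omega$, and
- an integer $J\ge\nu^{1-12/\log\log m}/2304$,

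such that the following hold, where $\|v\|_z^2=\mathbb E(z^\top v)^2$.

**(a)** $z^\top\mathbf 1_S=0$ for every $S\in\mathcal F$.

**(b)** For every $S\in\mathcal F$ and $v\in\mathbb R^\Omega$,
$$\|v_S\|_1\le|\mathbf 1_S^\top v|+4\sqrt n\,\|v\|_z+\tfrac16\|v_{\Omega\setminus S}\|_1 .$$

**(c)** Distinct members of $\mathcal F$ share at most $n/12$ elements.

**(d)** Let $S$ be uniform on $\mathcal F$. Any adaptive randomized procedure asking at most $m^{1/24}$ queries "is $j\in S$?" receives "yes" for at least $n/2$ distinct elements with probability at most $m^{-J/24}$.

### A.2 The hard instance

Put $m=\min\{d,K\}$ and $\nu=\min\{s-1,\log K/\log m\}$. Since $T_*\ge s\ge2$, a large $C_0$ ensures that Proposition 1 applies, that $3T_*^3\le m^{1/24}$, and that $\log m\ge96$. We have $\nu\log m\ge H/2$, and either $m=d$ or $\nu=1$. Hence
$$J\log m\ge Hs^{-12/\log\log d}/4608.\tag{2}$$

Use the coordinates $\Omega\sqcup U$, where $|U|=s-n\ge1$. There are at most $s\sqrt m\le d$ of them, and all other coordinates are zero. Fix $o\in U$ and set
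$$p=8\phi_*^2/s,\qquad\mu=2\Delta_*p^{1/\alpha}=2\cdot8^{1/\alpha}\epsilon_*,\qquad\kappa^2=8\psi^2n/s.$$
Then $p\le\frac12$, $\mu\le2\Delta_*\le b/8$ and $\kappa^2\le\frac1{128}$. For $S\in\mathcal F$, let
$$\beta^S=\frac\mu n\mathbf 1_S+\frac b2e_o+\frac b{4s}\mathbf 1_{U\setminus\{o\}}.$$

In each round, independently draw $z$ and uniform sign vectors $\xi\in\{\pm1\}^\Omega$ and $\zeta\in\{\pm1\}^U$.

- With probability $p$, the round is *rare*. There is one arm $\mathbf 1_{S'}$ for each $S'\in\mathcal F$, and all remaining arms equal $-e_o$. This is possible because $|\mathcal F|\le m^\nu\le K$.
- Otherwise, the round is *common*. Arm 1 is $\frac12(z+\zeta)$. All other arms, called *probes*, equal $\frac12(\zeta-e_o)+\kappa\xi$.

This distribution does not depend on $S$.

**Lemma 1.** Every $\beta^S$ satisfies Assumptions 1–3, and each probe incurs regret at least $b/8$.

*Proof.* Assumption 1 is immediate, and $S_0=S\cup U$ has size $s$.

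By (a), arm 1 leads in a common round by $b/4-\kappa\xi^\top\beta^S\ge b/4-\mu\ge b/8\ge\Delta_*$. By (c), $\mathbf 1_S$ leads in a rare round by at least $\mu/2=\Delta_*p^{1/\alpha}$. This gives Assumption 2.

Let $v$ lie in the compatibility cone. By (b),
$$\tfrac12\|v_{S_0}\|_1\le|\mathbf 1_S^\top v|+4\sqrt n\|v_\Omega\|_z+\sqrt{s-n}\,\|v_U\|_2.$$
Since $\zeta$ is centered and independent of $z$,
$$v^\top\Sigma^*v\ge p(\mathbf 1_S^\top v)^2+\tfrac18\|v_\Omega\|_z^2+\tfrac18\|v_U\|_2^2.$$
Cauchy–Schwarz now gives
$$\|v_{S_0}\|_1^2\le4(1/p+128s)\,v^\top\Sigma^*v\le(s/\phi_*^2)\,v^\top\Sigma^*v.$$

A uniformly chosen arm is a probe with probability at least $1/4$. Thus $v^\top\Sigma v\ge\frac1{16}\|v_U\|_2^2+\frac{\kappa^2}4\|v_\Omega\|_2^2$, and
$$\|v_{S_0}\|_1^2\le(16s+4n/\kappa^2)\,v^\top\Sigma v\le(s/\psi^2)\,v^\top\Sigma v.\qquad∎$$

### A.3 The first term

Regret is nondecreasing, so take $T=T_*$. Draw $S$ uniformly from $\mathcal F$ and use $N(0,\sigma^2)$ noise. It suffices to bound the Bayes regret of a deterministic algorithm. Let $\mathbb P$ be the joint law of $S$ and the history.

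**Queries made by the algorithm.** Fix the history before round $t$. It determines the arm that would be played in a rare round. Write this arm as $\mathbf 1_{S_t}$, or put $S_t=\emptyset$ if it is $-e_o$.

The indicator $A_t$ of playing a probe is a function of the new context. Let $\mathbb E_t$ average over that context alone, and define
$$D_t=S_t\cup\big\{j\in\Omega:\ |\mathbb E_t[A_t\xi_j\xi_{j'}]|>1/T\text{ for some }j'\ne j\big\}.$$
The products $\xi_j\xi_{j'}$ over unordered pairs are orthonormal. By Bessel's inequality, at most $T^2$ pairs exceed the threshold. Hence $\sum_t|D_t|\le T(n+2T^2)\le m^{1/24}$.

Put $F_t=S\cap(D_1\cup\dots\cup D_t)$ and $\mathcal E=\{|F_T|\ge n/2\}$.

**A reference law.** Define $\mathbb Q$ like $\mathbb P$, except that the mean reward of a probe in round $t$ uses $\frac\mu n\mathbf 1_{F_t}$ in place of $\frac\mu n\mathbf 1_S$.

Under $\mathbb Q$, the whole interaction can be simulated by querying the elements of $D_t$ before round $t$. Indeed, arm 1 of a common round has a mean independent of $S$ by (a), and the rare arm $\mathbf 1_{S_t}$ has mean $\frac\mu n|S_t\cap F_t|$. By (d),
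$$\mathbb Q(\mathcal E)\le m^{-J/24}.\tag{3}$$

The vector $w_t=\frac\mu n\mathbf 1_{S\setminus F_t}$ is determined by $S$ and the past, and it vanishes on $D_t$. Therefore
$$\mathbb E_t[A_t(\xi^\top w_t)^2]\le\|w_t\|_2^2\,\mathbb E_tA_t+\frac{\|w_t\|_1^2}T\le\frac{\mu^2}n\mathbb E_tA_t+\frac{\mu^2}T.$$
Let $A=\sum_tA_t$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{\kappa^2\mu^2}{2\sigma^2}\Big(\frac{\mathbb E_{\mathbb P}A}n+1\Big)\le\frac{4\psi^2\mu^2}{\sigma^2s}\mathbb E_{\mathbb P}A+\frac1{64}.\tag{4}$$

**Case 1: $\mathbb P(\mathcal E)\le1/2$.** For each $t$, we have $|S_t\cap S|<n/2$ with probability at least $1/2$. Independently of this event, round $t$ is rare with probability $p$. When both happen, the regret in that round is at least $\mu/2$. Thus $\mathbb ER(T)\ge T_*p\mu/4\ge4BH$.

**Case 2: $\mathbb P(\mathcal E)>1/2$.** By data processing and (3),
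$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2\ge\frac{J\log m}{48}-\log2.$$
Combining this with (4), Lemma 1 and $\log m\ge96$, we get
$$\mathbb ER(T)\ge\frac b8\,\mathbb E_{\mathbb P}A\ge\frac b8\cdot\frac{\sigma^2s}{4\psi^2\mu^2}\cdot\frac{J\log m}{96}.$$
Since $\mu^2=4\cdot64^{1/\alpha}\epsilon_*^2$, inequality (2) gives the first term of Theorem 1.

### A.4 The second term

This is a standard second-moment argument for sparse detection. Let $K'=\lfloor\sqrt m\rfloor$ and $T_1=\lfloor\sigma^2s^2/\Delta_*^2\rfloor\le T_*$. Use the coordinates $[K']\times[s]\times[s]$, with a fresh uniform sign vector $\xi$ in each round.

Arm $a\le K'$ is $\frac12(\xi+\mathbf 1_{\{a\}\times[s]\times[s]})$, and all other arms are $\frac12\xi$. For $j\in[K']$ and uniform $\omega\in[s]^s$, let
$$\beta=\frac{2\Delta_*}s\sum_{i\le s}e_{(j,i,\omega_i)}.$$
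Arm $j$ always leads by $\Delta_*$. Every arm has second moment at least $I/4$ on the coordinates used. So Assumptions 1–3 hold.

Until arm $j$ is first pulled, the data agree with those of a model in which every reward is $\frac12\xi^\top\beta+\eta_t$. Let $Z$ be the likelihood ratio of $T_1$ rounds of this model, averaged over $\omega$, against rewards that are pure noise. For an independent copy $\beta'$ with the same $j$,
$$\mathbb E_0Z^2=\mathbb E_{\beta,\beta'}\big(\mathbb E_\xi e^W\big)^{T_1},\qquad W=\frac{(\xi^\top\beta)(\xi^\top\beta')}{4\sigma^2}\in[-1,1].$$
Let $O\sim\mathrm{Bin}(s,1/s)$ be the overlap of the two supports. Using $e^W\le1+W+W^2$ and $\mathbb E(\xi^\top\beta)^4\le3\|\beta\|_2^4$, we obtain
$$\mathbb E_\xi e^W\le1+\frac{\Delta_*^2(O+3)}{\sigma^2s^2}.$$
Hence $\mathbb E_0Z^2\le\mathbb Ee^{O+3}\le e^5$.

Under pure noise, some $j\le K'$ is pulled within $T_1$ rounds with probability at most $T_1/K'$. For that $j$, Cauchy–Schwarz bounds the true probability by $\sqrt{e^5T_1/K'}\le1/2$. The expected regret is therefore at least $\Delta_*T_1/2\ge\sigma^2s^2/(4\Delta_*)$. Averaging the two lower bounds proves Theorem 1. ∎

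## B Proof of Proposition 1

If $\nu<32$, take $n=J=1$, $|\Omega|=\lfloor\sqrt m\rfloor$ and $z=0$, and let $\mathcal F$ consist of all singletons. Properties (a)–(d) are immediate. Assume from now on that $\nu\ge32$.

### B.1 Parameters

Set
$$\ell=\log m,\qquad\bar q=\frac\ell{2\log\ell},\qquad N=1+\Big\lceil\frac{\log\nu}{\log\bar q}\Big\rceil,\qquad y=\Big(\frac\nu{2N}\Big)^{1/(N-1)}\le\bar q.$$
For large $m$, we have $\log\bar q\ge\frac12\log\ell$. Consequently,
$$N-1\le1+\frac{2\log\nu}{\log\ell},\qquad N\le2+\frac{\bar q}{100}.$$

We claim that $\nu^{1/(N-1)}\ge16N$. For $N=2$, this is $\nu\ge32$. For $N\ge3$, the left side is at least $\bar q^{1-1/(N-1)}$. If $N-1\le\log\bar q$, this is at least $\sqrt{\bar q}\ge16N$. Otherwise it is at least $\bar q/e\ge16N$.

Since $2N\le4^{N-1}$, it follows that $y\ge4N$. By Bertrand's postulate there is a prime $q\in(y/2,y]$, and $q\ge2N$. Put
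$$h=\Big\lfloor\frac q{72}\Big\rfloor,\quad k=\Big\lfloor\frac{\ell}{2(3h+1)\log q}\Big\rfloor,\quad n=2Nq^{N-1}\le\nu,\quad J=\Big\lceil\frac{(h+1)^{N-1}}4\Big\rceil.$$
Because $(3h+1)\log q\le\bar q\log\bar q\le\ell/2$, we have $k\ge1$, and so
$$q^{k(3h+1)}\le\sqrt m,\qquad q^{k(h+1)}\ge m^{1/12}.\tag{5}$$
Finally, $h+1\ge y/144$ and $N\le2^{N-1}$ give
$$J\ge\frac\nu8\,288^{1-N}\ge\frac{\nu^{1-12/\log\ell}}{2304}.$$

### B.2 The code

Write points of $\mathbb F_q^N$ as $x=(x_0,\dots,x_{N-1})$. Choose $2N$ distinct elements $a\in\mathbb F_q$ and put $w_a=(1,a,\dots,a^{N-1})$. A *line* means an affine line in one of these directions. There are $n$ lines, and $x_0$ parametrizes each of them.

Let $G$ be the graph on lines in which distinct intersecting lines are adjacent. It is regular of degree $D=(2N-1)q$.

Let $\mathcal C(r)$ be the space of functions $\mathbb F_q^N\to\mathbb F_q$ that agree on every line with a polynomial of degree at most $r$ in $x_0$. This space is translation invariant.

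**Lemma 2.** Every set $X$ of lines has at least $D|X||X^c|/(2n)$ edges to its complement. Consequently, every real function $g$ on lines, with average $\bar g$, satisfies
$$\sum_{uu'\in E(G)}|g_u-g_{u'}|\ge\frac D4\sum_u|g_u-\bar g|.$$

*Proof.* Let $M$ be the line–point incidence matrix. The adjacency matrix of $G$ is $MM^\top-qI$. The additive character indexed by $\chi\in\mathbb F_q^N$ is an eigenvector of $M^\top M$ with eigenvalue $q\,|\{a:\chi\cdot w_a=0\}|$. For $\chi\ne0$ this is at most $q(N-1)$, because $\chi\cdot w_a$ is a nonzero polynomial in $a$ of degree less than $N$.

The second adjacency eigenvalue is therefore at most $q(N-2)\le D/2$. Evaluating the Laplacian quadratic form at $\mathbf 1_X$ gives the first claim. Integrating that claim over the level sets of $g$ bounds the edge sum below by
$$\frac D{4n}\sum_{u,u'}|g_u-g_{u'}|\ge\frac D4\sum_u|g_u-\bar g|.\qquad∎$$

**Lemma 3.** $\dim\mathcal C(2h)\ge(h+1)^N$.

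*Proof.* For a set $I\subseteq\{0,\dots,N-1\}$ whose elements all have the same parity, let
$$P_I(x)=\det\big(x_{(i+j)/2}\big)_{i,j\in I},\qquad P_\emptyset=1.$$
Moving in direction $w_a$ adds a multiple of the matrix $(a^{\lfloor i/2\rfloor}a^{\lceil j/2\rceil})_{i,j}$, which has rank at most one. So $P_I$ has degree at most one on every line.

Order monomials lexicographically with $x_{N-1}>\dots>x_0$. The largest variable in the matrix occurs only in its last diagonal entry. By induction, the leading monomial of $P_I$ is $\prod_{i\in I}x_i$.

Given $e\in\{0,\dots,h\}^N$, split each set $\{i:e_i\ge l\}$, for $1\le l\le h$, by parity. The product of the corresponding $2h$ minors lies in $\mathcal C(2h)$ and has leading monomial $x^e$. Any nontrivial combination of these products thus has a leading monomial with all exponents below $q$. That monomial survives reduction modulo the polynomials $x_i^q-x_i$, so the combination is a nonzero function. ∎

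**The sets.** A *label* of a line $u$ is a map $f:u\to\mathbb F_q^k$ whose components have degree at most $3h$. Distinct labels agree at no more than $3h\le q/24$ points. Let $\Omega$ be the set of pairs $(u,f)$, and let $\mathcal F$ consist of the sets
$$S_\theta=\{(u,\theta|_u):u\text{ a line}\},\qquad\theta\in\mathcal C(3h)^k.$$
The map $\theta\mapsto S_\theta$ is injective. The bounds on $|\Omega|$ and $|\mathcal F|$ follow from (5).

**The vector $z$.** Orient the edges of $G$, color them properly with $2D$ colors, and choose a color uniformly. For each edge $e=uu'$ of that color, with crossing point $x_e$, draw independent uniform signs $\varsigma_{e,c}$ for $c\in\mathbb F_q^k$. For all labels $f$ of $u$ and $f'$ of $u'$, set
$$z_{u,f}=\varsigma_{e,f(x_e)},\qquad z_{u',f'}=-\varsigma_{e,f'(x_e)}.$$
All other entries are zero.

### B.3 Properties (a)–(c)

**(a)** In $z^\top\mathbf 1_{S_\theta}$, the two endpoints of each chosen edge contribute $\varsigma_{e,\theta(x_e)}$ and its negative.

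**(b)** Fix $S=S_\theta$ and $v$, and put $g_u=v_{u,\theta|_u}$. For $e=uu'$, let
$$d_e=\sum_{f:\,f(x_e)=\theta(x_e)}v_{u,f}\ -\sum_{f':\,f'(x_e)=\theta(x_e)}v_{u',f'}.$$
When $e$ is chosen, $d_e$ is the coefficient of $\varsigma_{e,\theta(x_e)}$ in $z^\top v$. Hence $\|v\|_z^2\ge\frac1{2D}\sum_ed_e^2$. There are $nD/2$ edges, so $\sum_e|d_e|\le D\sqrt n\|v\|_z$.

The coordinates in $S$ contribute $g_u-g_{u'}$ to $d_e$. A label outside $S$ agrees with $\theta$ at no more than $q/24$ points, so it occurs in at most $D/24$ of the $d_e$. By Lemma 2,
$$\frac D4\sum_u|g_u-\bar g|\le\sum_{uu'\in E(G)}|g_u-g_{u'}|\le D\sqrt n\|v\|_z+\frac D{24}\|v_{\Omega\setminus S}\|_1.$$
Combine this with $\|v_S\|_1\le|\mathbf 1_S^\top v|+\sum_u|g_u-\bar g|$.

**(c)** Let $X\ne\emptyset$ be the set of lines on which $\theta$ and $\theta'$ differ. An edge leaving $X$ crosses at a point where they agree, so there are at most $D|X|/24$ such edges. Lemma 2 gives $|X^c|\le n/12$.

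### B.4 Property (d)

For a set $X$ of lines, let $\mathcal C_X$ be the subspace of $\mathcal C(2h)$ vanishing on all of them. Let $\overline X\supseteq X$ be the set of lines on which every member of $\mathcal C_X$ vanishes. The set $\overline X$ increases with $X$.

**Lemma 4.**

1. If $|\overline X|\ge n/2$, then $|X|\ge J$.
2. Let $u\notin\overline X$ and let $\theta$ be uniform on $\mathcal C(3h)^k$. Given the labels of $\theta$ on $\overline X$, each value of $\theta|_u$ has probability at most $m^{-1/12}$.

*Proof.* (1) In some direction, at least half of the lines belong to $\overline X$. Their union $Z$ contains at least half of all points. Choose a set $I$ of $\dim\mathcal C(2h)$ points whose evaluation functionals are linearly independent on $\mathcal C(2h)$. Every translate of $I$ has the same property, and by averaging some translate has at least half of its points in $Z$. Therefore
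$$\tfrac12(h+1)^N\le\operatorname{codim}\mathcal C_X\le(2h+1)|X|,$$
which gives $|X|\ge J$.

(2) Choose $P\in\mathcal C_X$ that does not vanish identically on $u$. The functions $Px_0^i$, for $0\le i\le h$, belong to $\mathcal C(3h)$ and vanish on $\overline X$. Their restrictions to $u$ are linearly independent because $3h<q$. So the conditional law of $\theta|_u$ is uniform on an affine space of dimension at least $k(h+1)$. Apply (5). ∎

Now fix the randomness of a querying procedure. Maintain a set $X$, initially empty. Call a query $(u,f)$ *fresh* if $u\notin\overline X$, and add $u$ to $X$ whenever a fresh query succeeds. Every successful query concerns a line of the final $\overline X$. By Lemma 4(1), finding $n/2$ elements requires at least $J$ fresh successes.

Fix positions $i_1<\dots<i_J$ and consider a simulated run. It answers non-fresh queries truthfully. It answers fresh queries "yes" exactly at the chosen positions, updating $X$ accordingly. It aborts if a chosen position is not fresh. If the real run has its first $J$ fresh successes at these positions, then the two runs agree through $i_J$, and all $J$ forced "yes" answers are correct.

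The simulation reads $\theta$ only on the current $\overline X$. Given what it has read, $\theta$ is uniform among the codewords with those labels. That information determines the next query and the correctness of all earlier forced "yes" answers. By Lemma 4(2), all $J$ are correct with probability at most $m^{-J/12}$. A union bound over at most $m^{J/24}$ choices of positions proves (d). ∎

## C Proof of Theorem 2

### C.1 Two elementary facts

**Greedy selection.** Suppose $|x_{t,k}^\top(w-\beta^*)|\le u$ for all $k$. Then the arm that is greedy for $w$ has regret at most $2u$, and it is optimal if $\Delta_t>2u$.

**Maurey approximation.** Suppose $\|\beta^*-\hat\beta\|_1\le\epsilon$, and fix at most $M$ vectors $x\in[-1,1]^d$. If $k\ge3(\epsilon/u)^2\log(2M)$, then some $w\in W_k$ satisfies $|x^\top(w-\beta^*)|\le u$ for all of them.

To see this, write $\beta^*-\hat\beta=\epsilon\,\mathbb Ey$ with $y\in\{0,\pm e_j\}$, and average $k$ independent copies. By Hoeffding's inequality, the failure probability is at most $2Me^{-ku^2/(2\epsilon^2)}<1$.

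### C.2 One epoch

**Lemma 5.** If an epoch starts with $\|\hat\beta-\beta^*\|_1\le\epsilon$, then with conditional probability at least $1-5T^{-2}$ its output, if reached, has $\ell_1$-error at most $\epsilon/2$.

*Proof.* For large $C_1$, we have $\lambda\le p_0\delta/2$, and each of the following fails with probability at most $T^{-2}$.

- (E1) $\beta^*\in\mathcal B$.
- (E2) The empirical Gram matrix of the optimal arms in Step 1 has $\phi^2\ge\phi_*^2/2$.
- (E3) For $u\in\{\epsilon_0,\max(\epsilon,\epsilon_0)\}$, at most a $2p(u)$ fraction of the rounds in Step 1 have $\Delta_t\le2u$.
- (E4) If Step 3 is run, $\phi^2(X^\top X/N_e)\ge\psi^2/2$.

Here (E1) follows from a sub-Gaussian union bound, and (E3) from Chernoff's inequality with $N_gp_0\ge C_1L/32$. For (E2), Hoeffding's inequality bounds the entrywise error by $\phi_*^2/(32s)$, and $\|v\|_1\le4\|v_{S_0}\|_1$ on the cone. The same argument gives (E4).

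We use repeatedly that
$$\|\beta\|_1\le\|\beta^*\|_1\ \Longrightarrow\ v=\beta-\beta^*\text{ satisfies }\|v_{S_0^c}\|_1\le\|v_{S_0}\|_1.\tag{6}$$
If also $\beta\in\mathcal B$, then (E1) and (E2) give
$$\frac1{N_g}\sum_t(x_{t,a_t}^\top v)^2\le2\lambda\|v\|_1,\qquad\frac1{N_g}\sum_t(x_{t,a_t^*}^\top v)^2\ge4p_0\|v\|_1^2.\tag{7}$$

*Small radius.* Suppose $\epsilon\le\epsilon_0$. By (E3), at most a $2p_0$ fraction of the played arms are suboptimal. Thus (7) gives $4p_0\|v\|_1^2\le2\lambda\|v\|_1+2p_0\|v\|_1^2$ for the error $v$ of the output. Hence $\|v\|_1\le\delta$.

*Each list contains a good candidate.* Suppose $\epsilon>\epsilon_0$. We claim that each list contains some $\beta^\circ$ with
$$\|\beta^\circ\|_1\le\|\beta^*\|_1,\qquad\|\beta^\circ-\beta^*\|_1\le\delta.$$
For $\mathcal L_1$, round $\beta^*$ toward zero.

For $\mathcal L_2$, use Maurey approximation twice. Choose $w\in W_{k_1}$ that approximates $\beta^*$ within $\epsilon_0$ on all arms of Step 1. Then choose $w'\in W_{k_2}$ that approximates it within $\delta'$ on the vectors $x_t(w)$. The set (1) contains $\beta^*$, so the error $v$ of its $\ell_1$-smallest element satisfies (6) and (7).

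Split the second sum in (7) into three parts.

- Rounds in which the played arm is optimal contribute at most $2\lambda\|v\|_1$.
- The other rounds form at most a $2p(\epsilon)$ fraction. Those in which $x_t(w)$ is optimal contribute at most $2p(\epsilon)(2\delta')^2=p_0\delta^2$.
- The remaining rounds have $\Delta_t\le2\epsilon_0$ and contribute at most $2p_0\|v\|_1^2$.

It follows that $2\|v\|_1^2\le\delta\|v\|_1+\delta^2$, so $\|v\|_1\le\delta$.

*The test selects well.* Condition on the list and on $X$. The point $X\beta^*$ lies in the convex set $Q_{\beta^\circ}$. In any comparison involving $\beta^\circ$, this point lies on the correct side of the bisecting hyperplane, at distance at least $\tau/2$. So $\beta^\circ$ loses some comparison with probability at most $|\mathcal L|e^{-\tau^2/(8\sigma^2)}\le T^{-2}$.

Otherwise, the output $\beta$ has $\|\beta\|_1\le\|\beta^\circ\|_1\le\|\beta^*\|_1$. Since neither candidate loses, $\operatorname{dist}(Q_\beta,Q_{\beta^\circ})<\tau$. Writing $v=\beta-\beta^*$, we therefore have $\|X(v+e)\|_2<\tau$ for some $e$ with $\|e\|_1\le3\delta=\epsilon/8$.

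Suppose $\|v\|_1>\epsilon/2$. By (6), $\|v_{S_0}\|_1>\epsilon/4$, and so
$$\|(v+e)_{S_0}\|_1\ge\tfrac12\|v_{S_0}\|_1>\tfrac\epsilon8,\qquad\|(v+e)_{S_0^c}\|_1\le\tfrac32\|v_{S_0}\|_1.$$
Thus $v+e$ lies in the cone. Then (E4) gives $\|X(v+e)\|_2^2\ge N_e\psi^2\epsilon^2/(128s)=\tau^2$, a contradiction. ∎

### C.3 Summing the regret

There are at most $T$ epochs, so failures of Lemma 5 contribute at most $10b$ to the expected regret. It remains to count the epochs that start with $\|\hat\beta-\beta^*\|_1\le\epsilon$.

**Test stages.** There are at most $C_\alpha\Lambda$ test stages, and each costs at most $2bN_e$. The first list satisfies
$$\log|\mathcal L_1|\le s\log\big(d(2bs/\delta+1)\big)\le C_\alpha sL.$$
For $\epsilon>\epsilon_0$, we have $p(\epsilon)/p_0\le(\epsilon/\epsilon_0)^2$ if $\alpha\le2$, and $p(\epsilon)\le(2\epsilon/\Delta_*)^2$ if $\alpha>2$. In both cases,
$$\log|\mathcal L_2|\le(k_1+k_2)\log(2d+1)\le C_\alpha L\epsilon^2\Big(\frac{\log(KT)}{\epsilon_*^2}+\frac{sL}{\phi_*^2\Delta_*^2}\Big).$$
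Substitute either bound into $N_e$ and sum over $\epsilon=b2^{-j}>\epsilon_0$. The total is at most $C_\alpha(I_0+bs^2L\Lambda\psi^{-4})$.

**Greedy stages.** Each greedy round has expected regret at most $2\epsilon p(\epsilon)$. Up to a universal constant, these stages therefore cost at most
$$bs^2L\phi_*^{-4}+\sum_{\epsilon=b2^{-j}}\min\{V/\epsilon^2,T\}\,\epsilon\,p(\epsilon).$$

- For $\alpha<1$, use $p(\epsilon)\le(2\epsilon/\Delta_*)^\alpha$. The resulting terms decay geometrically on both sides of $\epsilon=\sqrt{V/T}$.
- For $\alpha>1$, the terms $Vp(\epsilon)/\epsilon$ decay geometrically on both sides of $\epsilon=\Delta_*/2$.
- For $\alpha=1$, each of the $O(\log 2T)$ radii between $\Delta_*/\sqrt T$ and $\Delta_*$ contributes $O(V/\Delta_*)$. The two tails contribute $O(V/\Delta_*+\Delta_*)$, and $\Delta_*^2\le V$.

In every case the sum is at most $C_\alpha I_T$, which completes the proof. ∎
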